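# Learning Random Quantum Circuits from Two-Qubit Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Huang and Sinha showed that a random depth-$d$ brickwork circuit on $n$ sites, with $2\ell$-qubit gates, can be recovered exactly from copies of its output state in time $\operatorname{poly}(n,2^{\ell d})$, in any constant lattice dimension. Their proof passes through a Carbery–Wright inequality for the unitary group, which rests on Weyl integration and a Remez inequality for analytic functions. We give a short, elementary proof of the same learning theorem.

The proof follows one number through the circuit: the covariance $c$ of two Pauli $Z$ observables. A Haar random gate multiplies $\mathbb E|c|^{-1/2}$ by at most $8\cdot4^\ell$, and at most two gates per layer affect $c$. The only distribution we need to know is that of one coordinate of a random unit vector. The resulting learner measures two qubits per copy, and the exponents in its running time do not depend on the lattice dimension.

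## 1 Introduction

A circuit that can be reconstructed efficiently from its output state cannot make that state pseudorandom. Learning algorithms therefore limit how quickly random circuits can become cryptographically useful. For brickwork circuits of depth $d$ with $2\ell$-qubit gates, Arunachalam, Huang and Sinha [AHS26] gave a polynomial-time learner throughout the range $\ell d=O(\log n)$.

Their algorithm guesses a gate of the last layer, undoes it, and checks whether two particular sites have become uncorrelated. The difficulty is to show that every wrong guess leaves a detectable correlation. They deduce this from an anticoncentration inequality for all low-degree polynomials of a Haar random unitary. The algorithm encounters only very special polynomials, which suggests a question:

> *Can the learning theorem be proved directly, without a general anticoncentration inequality for polynomials?*

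### 1.1 Main results

We show that it can. In the model of [AHS26], a public gateset $\mathcal N$ consists of $M=\lceil 64n^2d^2/\delta^2\rceil$ independent Haar samples from $\mathrm U(4^\ell)$, stored to finite precision. Each gate of the unknown circuit is drawn independently and uniformly from $\mathcal N$. Section 5 gives the details. The following is their main theorem, with a slightly wider range of depths and with constants independent of $k$.

**Theorem 1.1 (Learning Random Circuits with State Access).** *Let $k,\ell,d\ge1$, $0<\delta<1$ and $d\le n^{1/k}/4$. There is an algorithm for which the following holds with probability at least $1-\delta$ over $\mathcal N$. Let $U$ be a random depth-$d$, $k$-dimensional brickwork circuit on $n$ sites with gates from $\mathcal N$. From copies of $U|0^\ell\rangle^{\otimes n}$, the algorithm recovers every gate of $U$ exactly, with probability at least $1-\delta$ over $U$ and the measurements. Its sample and time complexity are*
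$$\operatorname{poly}(n,d,\delta^{-1})\,2^{O(d\ell)}.$$

In place of the Carbery–Wright inequality we use one estimate on two matrix entries.

**Lemma 1.2 (Anticoncentration of Two Diagonal Entries).** *Let $m\ge3$, and let $X$ be an $m\times m$ Hermitian matrix whose largest and smallest eigenvalues differ by $\Delta>0$. Let $y_1,\dots,y_m$ be the diagonal entries of $VXV^\dagger$, where $V\in\mathrm U(m)$ is Haar random. For every measurable real function $\beta$,*
$$\mathbb E\,\bigl|y_1-y_2+\beta(y_3,\dots,y_m)\bigr|^{-1/2}\le5\sqrt{m/\Delta}.$$

### 1.2 Prior Work and Discussion

Table 1.1 compares three proofs that random brickwork circuits can be learned.

| Work | Access | Locality | Anticoncentration input |
|---|---|---|---|
| [FGZ24] | Unitary queries | $O(1)$ | All polynomials on $\mathrm U(m)$, exponent depending on $m$ |
| [AHS26] | State copies | $2\ell$ | All polynomials on $\mathrm U(m)$, exponent independent of $m$ |
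| This paper | State copies | $2\ell$ | One coordinate of a random unit vector |

*Table 1.1: Each algorithm runs in polynomial time when $\ell d=O(\log n)$.*

**Shallow Circuit Learning.** Learning by local inversion appears in the work of Huang et al. [HLB+24]. Fefferman, Ghosh and Zhan [FGZ24] learned random brickwork circuits from queries. They follow a signal along a path of gates and control the loss at each gate by a negative moment, and we use the same strategy.

From [AHS26] we take the model, the layer-by-layer algorithm, the choice of test sites, the lightcone observation in Lemma 5.1, and the reduction to distinct gate labels. The two paths that we follow in Lemma 5.4 are the ones along which they route a Bell pair. We prove everything we need from both papers below.

**Random Expectation Values.** The expectation of a qubit observable in a random pure state is uniformly distributed on an interval. This is Archimedes' theorem on the sphere, and it is the simplest example of a numerical shadow [DGH+11]. Compressing a matrix to a plane is also a classical device, familiar from the Toeplitz–Hausdorff theorem. Exact formulas for the law of $\operatorname{Tr}(AVXV^\dagger)$ are available [Zha26], but we do not need them.

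**This work.** The analysis in [AHS26] proves a unitary Carbery–Wright inequality using Weyl integration, an interpolation argument, the Phragmén–Lindelöf principle and a Remez inequality of Nazarov, Sodin and Volberg. It then extends the inequality to several gates, bounds the degree of a correlation polynomial, and constructs a circuit on which that polynomial is large. Lemmas 1.2, 5.3 and 5.4 replace all of these steps. Their general inequality [AHS26, Theorem 1.2] is a separate result, which we neither use nor reprove.

### 1.3 Overview of the Learning Algorithm

For a last-layer gate on sites $B,C$, choose a site $D$ whose backward lightcone meets that of $B$ only because of this gate. Apply the inverse of a candidate gate and measure one qubit of $B$ and one of $D$. If the candidate is correct, the two outcomes are independent. If it is wrong, the candidate inverse and the true gate combine into a fresh Haar gate, and the whole circuit is again Haar random.

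So it suffices to show that the covariance of these outcomes is rarely tiny in a Haar random circuit. We start from $\langle Z\rangle=1$ on one input site. One gate converts this mean into a covariance between two neighbors. Later gates carry the two sites apart until they reach $B$ and $D$. There are at most $2d$ steps, and each costs a factor $2^{O(\ell)}$.

### 1.4 Overview of the Anticoncentration Proof

After each step, the new mean or covariance is a function of the diagonal of $VXV^\dagger$, where $V$ is the new gate and $X$ depends only on earlier gates. Once $y_3,\dots,y_m$ are fixed, this function is affine in $y_1-y_2$. This is why Lemma 1.2 suffices.

To prove the lemma, fix all but two rows of $V$. What remains is a random qubit rotation, so $y_1-y_2$ is uniform on an interval. An off-diagonal entry of $VXV^\dagger$ bounds the length of this interval from below, and that entry is easy to estimate.

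## 2 LLM Methodology

The argument and the text of this paper were produced by a language model, starting from [AHS26]. The proofs have not been independently checked by a person or a proof assistant.

## 3 Preliminaries

### 3.1 Notation

A site holds $\ell$ qubits, and $Z_P$ is the Pauli $Z$ operator on the first qubit of site $P$. For a density matrix $\psi$, put $\langle O\rangle_\psi=\operatorname{Tr}(O\psi)$ and
$$\operatorname{Cov}_\psi(P,Q)=\langle Z_PZ_Q\rangle_\psi-\langle Z_P\rangle_\psi\langle Z_Q\rangle_\psi .$$
If each of these three expectations changes by at most $\varepsilon$ and stays in $[-1,1]$, the covariance changes by at most $3\varepsilon$. Negative powers of $0$ are $+\infty$.

### 3.2 Random Unit Vectors

Let $v$ be uniform on the unit sphere of $\mathbb C^N$, with $N\ge2$. The squared moduli of its coordinates are independent exponential variables divided by their sum, so they are uniform on the simplex. Hence, for a fixed unit vector $e$ and $x\in[0,1]$,
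$$\Pr\bigl[|\langle e|v\rangle|^2\le x\bigr]=1-(1-x)^{N-1}\le Nx. \tag{3.1}$$
For $N=2$, this says that $|\langle e|v\rangle|^2$ is uniform on $[0,1]$.

If a random variable $\xi\ge0$ satisfies $\Pr[\xi\le x]\le Lx$ for all $x>0$, then
$$\mathbb E\,\xi^{-1/4}\le\int_0^\infty\min(1,Lz^{-4})\,dz=\tfrac43L^{1/4}. \tag{3.2}$$

## 4 Anticoncentration of Two Diagonal Entries

*Proof of Lemma 1.2.* Let $v_1,\dots,v_m$ be the columns of $V^\dagger$. They form a Haar random orthonormal basis, and $y_j=\langle v_j|X|v_j\rangle$.

**Reduction to a plane.** Let $X'$ be the compression of $X$ to the span of $v_1,v_2$. Its two eigenvalues differ by
$$r=\sqrt{(y_1-y_2)^2+4|\langle v_2|X|v_1\rangle|^2}\ \ge\ 2|\langle v_2|X|v_1\rangle|.$$
Condition on $v_3,\dots,v_m$. This fixes the plane, the operator $X'$, the gap $r$ and the value of $\beta$, while $v_1$ is a uniform unit vector in the plane. If $e$ is a top unit eigenvector of $X'$, then
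$$y_1-y_2=r\bigl(2|\langle e|v_1\rangle|^2-1\bigr),$$
which is uniform on $[-r,r]$ by (3.1). The average of $|x|^{-1/2}$ over an interval of length $2r$ is largest when the interval is centered at $0$, where it equals $2r^{-1/2}$. Therefore
$$\mathbb E|y_1-y_2+\beta|^{-1/2}\le2\,\mathbb E\,r^{-1/2}\le\sqrt2\;\mathbb E|\langle v_2|X|v_1\rangle|^{-1/2}. \tag{4.1}$$

**The off-diagonal entry.** The vector $u=(X-y_1I)v_1$ lies in $v_1^\perp$, and $\langle v_2|X|v_1\rangle=\langle v_2|u\rangle$. Given $v_1$ alone, $v_2$ is a uniform unit vector in $v_1^\perp$. So (3.1) and (3.2) give
$$\mathbb E|\langle v_2|X|v_1\rangle|^{-1/2}\le\tfrac43m^{1/4}\;\mathbb E\|u\|^{-1/2}. \tag{4.2}$$
Let $e_+,e_-$ be unit eigenvectors for the largest and smallest eigenvalues of $X$. One of these eigenvalues is at distance at least $\Delta/2$ from $y_1$. Hence
$$\|u\|^2\ge\frac{\Delta^2}{4}\,\xi,\qquad\text{where }\ \xi=\min_\pm|\langle e_\pm|v_1\rangle|^2 .$$
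By (3.1) and a union bound, $\Pr[\xi\le x]\le2mx$. Thus (3.2) gives
$$\mathbb E\|u\|^{-1/2}\le\sqrt{2/\Delta}\cdot\tfrac43(2m)^{1/4}. \tag{4.3}$$
Combining (4.1)–(4.3) gives the bound $\frac{32}{9}\,2^{1/4}\sqrt{m/\Delta}\le5\sqrt{m/\Delta}$. $\square$

## 5 Learning Random Circuits with State Access

**Setup.** The sites form the lattice $(\mathbb Z/w\mathbb Z)^k$, where $n=w^k$, $w$ is even and $w\ge4d$. Gates act on two sites and have dimension $m=4^\ell$. Layer $t=(s-1)k+a$, with $1\le a\le k$, is also called layer $(a,s)$. It has a gate on $\{x,x+e_a\}$ for every site $x$ with $x_a\equiv s\pmod2$, where $e_a$ is the unit step in direction $a$. Write $U=U_d\cdots U_1$ for the product of the layers. There are $nd/2$ gate locations.

**The Learning Model.** Let $H_1,\dots,H_M$ be independent Haar unitaries. The public gate $G_i\in\mathcal N$ is obtained by truncating the entries of $H_i$ to $b$ bits and taking the unitary polar factor. Independently, every location receives a uniform label $p\in\{1,\dots,M\}$ and carries the gate $G_p$. The learner must find the labels. Put
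$$\gamma=\Bigl(\frac{\delta^2}{ndM}\Bigr)^2(8m)^{-4d}.$$
We take the precision to be high enough that
$$\|G_i-H_i\|_{\rm op}\le\frac{\gamma}{12nd}\qquad\text{for all }i. \tag{5.1}$$
Truncation moves $H_i$, and hence each of its singular values, by at most $\sqrt2\,m2^{-b}$. Taking the polar factor moves it by at most as much again. So $b=O(\ell d+\log(nd/\delta))$ bits suffice. This fits the $\operatorname{poly}(n)$ bits allotted in [AHS26] whenever $\ell$ and $\log(1/\delta)$ are polynomial in $n$. The unrounded gates $G_i=H_i$ analyzed there satisfy (5.1) for all parameters.

**Learning Algorithm.** Fix a location in layer $t=(s-1)k+a$, on sites $B$ and $C=B+e_a$, with true label $p$. Let $D=B+(2s-1)e_a$. Let $\psi_t$ be the state after $t$ layers. The *test state* for a candidate label $q$ is
$$\psi^{(q)}=G_q^\dagger\,\psi_t\,G_q,$$
where $G_q$ acts on $B,C$.

Shift the $a$-th coordinate so that $B$ has coordinate $1-s$, and name the sites on the line through $B$ in direction $a$ by this coordinate. Then $B=1-s$, $D=s$, and
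$$\text{layer }(a,j)\text{ pairs coordinate }i\text{ with }i+1\text{ exactly when }i\equiv1-j\pmod 2. \tag{5.2}$$

**Lemma 5.1 (Disjoint Lightcones, after [AHS26]).** *The true label gives $\operatorname{Cov}_{\psi^{(p)}}(B,D)=0$.*

*Proof.* The state $\psi^{(p)}$ is prepared from a product state by the first $t$ layers with the tested gate deleted. It suffices to show that $B$ and $D$ have disjoint backward lightcones in this circuit. Only gates in direction $a$ spread a lightcone in the $a$-th coordinate. If $s=1$, the two lightcones therefore stay at coordinates $0$ and $1$.

Let $s\ge2$. Going backward from $B$, the gate in layer $(a,s)$ is missing, and layer $(a,s-1)$ pairs $1-s$ with $-s$. There remain $s-2$ layers in direction $a$, so the lightcone of $B$ has its $a$-th coordinates in $[2-2s,-1]$. That of $D$ has them in $[0,2s]$. These intervals are disjoint modulo $w$, since $w\ge4s$. $\square$

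**Lemma 5.2 (Correlation Gap).** *With probability at least $1-\frac34\delta^2$ over the gateset and the labels together,*
$$|\operatorname{Cov}_{\psi^{(q)}}(B,D)|\ge\gamma/2$$
*at every location and for every wrong label $q$.*

We prove this in Section 5.1. The two lemmas lead to the following algorithm, in which $T=\lceil450\gamma^{-2}\ln(12ndM/\delta^2)\rceil$.

> For $t=d,d-1,\dots,1$ and each location in layer $t$:
>
> 1. **Prepare.** For each label $q$, take $T$ fresh copies of the output state. Undo the layers already learned, and apply $G_q^\dagger$ to $B,C$.
> 2. **Measure.** Measure $Z_B$ and $Z_D$ on these copies and compute the empirical covariance.
> 3. **Choose.** Select the label whose empirical covariance is smallest in absolute value.

*Proof of Theorem 1.1.* Until a wrong label is selected, each test is run on the intended state $\psi^{(q)}$. By Hoeffding's inequality, the mean of $T$ independent $\pm1$ variables deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-T\varepsilon^2/2}$. Apply this with $\varepsilon=\gamma/15$ to $Z_B$, $Z_D$ and $Z_BZ_D$ in each of the $ndM/2$ intended tests. Except with probability $3ndM\,e^{-T\gamma^2/450}\le\delta^2/4$, every covariance is estimated to within $\gamma/5$.

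*Success probability.* Suppose that these estimates are accurate and that the conclusion of Lemma 5.2 holds. At each location, the true label scores at most $\gamma/5$, and every wrong label scores at least $\gamma/2-\gamma/5>\gamma/5$. So all labels are recovered. The total failure probability, averaged over $\mathcal N$, is thus at most $\delta^2$. By Markov's inequality, the failure probability given $\mathcal N$ exceeds $\delta$ with probability at most $\delta$.

*Running time.* The algorithm uses $ndMT/2\le\operatorname{poly}(n,d,\delta^{-1})\,(8m)^{8d}$ copies. It applies at most $nd$ known gates to each, at a cost of $\operatorname{poly}(m)$ elementary gates apiece. Since $8m=2^{2\ell+3}$, this is the claimed bound. $\square$

### 5.1 Proof of Correlation Gap (Lemma 5.2)

We analyze one Haar gate, then a circuit of Haar gates, and finally the test states.

#### 5.1.1 One Gate

**Lemma 5.3.** *Let $\psi$ be a fixed state, let $V$ be a Haar random gate on a pair of sites $S$, and let $\psi'=V\psi V^\dagger$. Let $P,Q\in S$, possibly equal, and let $R\notin S$. Suppose that one of the following holds:*

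- *(i) $c=\langle Z_P\rangle_\psi$ and $c'=\langle Z_Q\rangle_{\psi'}$;*
- *(ii) $c=\operatorname{Cov}_\psi(P,R)$ and $c'=\operatorname{Cov}_{\psi'}(Q,R)$;*
- *(iii) $P\ne Q$, $c=\langle Z_P\rangle_\psi$ and $c'=\operatorname{Cov}_{\psi'}(P,Q)$.*

*Then $\mathbb E|c'|^{-1/2}\le8m\,|c|^{-1/2}$.*

*Proof.* Assume $c\ne0$. In cases (i) and (iii), let $X$ be the reduced state of $\psi$ on $S$. In case (ii), let
$$X=\operatorname{Tr}_{S^c}\bigl[(Z_R-\langle Z_R\rangle_\psi I)\,\psi\bigr],$$
which is Hermitian because $Z_R$ acts only on sites that are traced out. In every case $c=\operatorname{Tr}(Z_PX)$.

Let $\Delta$ and $y_1,\dots,y_m$ be as in Lemma 1.2, and let $\lambda$ be the midpoint of the extreme eigenvalues of $X$. Since $Z_P$ is traceless with eigenvalues $\pm1$,
$$|c|=|\operatorname{Tr}(Z_P(X-\lambda I))|\le m\Delta/2 .$$
So for any ordering of the computational basis of $S$, and any function $\beta$ of $y_3,\dots,y_m$, Lemma 1.2 gives
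$$\mathbb E|y_1-y_2+\beta|^{-1/2}\le\frac{5m}{\sqrt{2|c|}}\le4m\,|c|^{-1/2}. \tag{5.3}$$

*Cases (i) and (ii).* The gate does not change $\langle Z_R\rangle$, so $c'=\operatorname{Tr}(Z_QVXV^\dagger)$ in both cases. Order the basis so that $Z_Q$ equals $1$ and $-1$ on the first two vectors. Then $c'=y_1-y_2+\sum_{j\ge3}\pm y_j$, and (5.3) applies.

*Case (iii).* Order the basis so that $(Z_P,Z_Q)$ equals $(1,1)$ and $(-1,1)$ on the first two vectors. The mean $\mu=\langle Z_Q\rangle_{\psi'}$ involves $y_1,y_2$ only through $y_1+y_2=1-\sum_{j\ge3}y_j$. It is therefore a function of $y_3,\dots,y_m$, and
$$c'=\operatorname{Tr}\bigl(Z_P(Z_Q-\mu I)\,VXV^\dagger\bigr)=(1-\mu)(y_1-y_2)+\beta_0(y_3,\dots,y_m)$$
for some function $\beta_0$. Put $\beta=\beta_0/(1+|\mu|)$. Whenever $\mu\le0$, we have $|c'|\ge|y_1-y_2+\beta|$.

Following $V$ by a bit flip on the first qubit of $Q$ preserves the Haar measure and negates both $\mu$ and $c'$. Hence
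$$\mathbb E|c'|^{-1/2}\le2\,\mathbb E\bigl[|c'|^{-1/2}\,\mathbf 1[\mu\le0]\bigr]\le2\,\mathbb E|y_1-y_2+\beta|^{-1/2},$$
and (5.3) finishes the proof. $\square$

#### 5.1.2 A Circuit of Haar Gates

**Lemma 5.4.** *Let $\phi$ be the output of a depth-$t$ brickwork circuit with independent Haar gates, where $t\le d$. Let $B,D$ be the test sites of a location in layer $t$. Then*
$$\mathbb E\,|\operatorname{Cov}_\phi(B,D)|^{-1/2}\le(8m)^{2t}.$$

*Proof.* Use the coordinates of (5.2). Apply the gates one at a time, layer by layer, and track a number $c$ computed from the current state:
$$\langle Z_0\rangle\ \longrightarrow\ \operatorname{Cov}(0,1)\ \longrightarrow\ \operatorname{Cov}(-1,2)\ \longrightarrow\ \cdots\ \longrightarrow\ \operatorname{Cov}(1-s,s).$$
Initially $c=\langle Z_0\rangle=1$. The rules are as follows.

- Before layer $(a,1)$, we track $\langle Z_0\rangle$. A gate on site $0$ is case (i) of Lemma 5.3.
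- At the gate $\{0,1\}$ of layer $(a,1)$, we switch to $\operatorname{Cov}(0,1)$. This is case (iii).
- For $2\le j\le s$, layer $(a,j)$ contains the disjoint gates $\{1-j,2-j\}$ and $\{j-1,j\}$. At the first, we move the left tracked site from $2-j$ to $1-j$. At the second, we move the right one from $j-1$ to $j$. Each is case (ii).
- After layer $(a,1)$, a gate in another direction contains at most one site of the line. If that site is tracked, we keep it. This is case (ii) with $P=Q$.

All other gates miss the tracked sites and leave $c$ unchanged. So at most two gates per layer affect $c$. Each is independent of the state to which it is applied. Conditioning on the earlier gates and using Lemma 5.3, we see that each multiplies $\mathbb E|c|^{-1/2}$ by at most $8m$. The final value of $c$ is $\operatorname{Cov}_\phi(B,D)$. $\square$

#### 5.1.3 Putting Everything Together

*Proof of Lemma 5.2.* The probability that two locations share a label is at most $\binom{nd/2}{2}/M\le\delta^2/4$. Fix an assignment of distinct labels.

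Consider a location with label $p$ and a candidate $q\ne p$. Let $\phi^{(q)}$ be the test state with every $G_i$ replaced by $H_i$. It is the output of a depth-$t$ circuit with the gate $H_q^\dagger H_p$ at the tested location. Conditional on all $H_i$ with $i\ne p$, this gate is Haar random, and $H_p$ occurs nowhere else. So the gates of this circuit are independent and Haar random, even if $q$ labels another location. Lemma 5.4 and Markov's inequality give
$$\Pr\bigl[|\operatorname{Cov}_{\phi^{(q)}}(B,D)|\le\gamma\bigr]\le(8m)^{2d}\sqrt\gamma=\frac{\delta^2}{ndM}.$$
There are at most $ndM/2$ tests. Except with probability $\delta^2/2$, all of these covariances therefore exceed $\gamma$ in absolute value.

Finally, a test state is built from at most $nd$ gates and inverse gates. By (5.1), the state vectors of $\psi^{(q)}$ and $\phi^{(q)}$ are within distance $\gamma/12$. Their Pauli expectations differ by at most $\gamma/6$, and their covariances by at most $\gamma/2$. This gives the stated gap, with total failure probability at most $\delta^2/4+\delta^2/2$. $\square$
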